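# Task Shift Beyond Gaussian Covariates: Logarithmically Many Regression Examples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian covariates, the sign of a linear function determines the function up to scale. Under other distributions, high-dimensional families of signals can share the same signs. We ask how many regression examples it takes to resolve this ambiguity. For every sub-Gaussian distribution on $\mathbb R^d$, we show that $O(\ln d)$ examples give any fixed accuracy once classification is accurate enough. This needs no independence, sparsity, or condition on the covariance spectrum. We also determine the few-shot minimax risk up to constants, and find that the Boolean cube is a hardest distribution. The main tool is a Sudakov minoration for arbitrary isotropic sub-Gaussian vectors with optimal dependence on the dimension.

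## 1 Introduction

Categorical labels are often cheaper than real-valued ones, which makes classification data a natural starting point for regression. LaBonte et al. (2025) call this transfer *task shift*. For Gaussian covariates with a suitable diagonal covariance, they show that the minimum-norm interpolator (MNI) of the labels $\operatorname{sign}(x^\top\theta^\star)$ reveals the support of a $t$-sparse signal $\theta^\star$. Then $m$ regression examples give risk $O(t/m)$, whatever the dimension. They expect this procedure to tolerate sub-Gaussian covariates and unknown label noise, and they ask for one that needs neither sparsity nor covariance assumptions.

Leaving the Gaussian model changes what the labels contain. If $x$ is uniform on $\{\pm1\}^d$, all signals $e_1+w$ with $\|w\|_1<1$ produce identical labels. If the coordinates of $x$ are dependent, it is not even clear how large such a family can be. This raises the following question:

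*How many regression examples are needed to recover what sign labels lose, when the covariates are sub-Gaussian but otherwise arbitrary?*

**Our contributions.** Suppose we have $n$ sign labels, each flipped with probability at most $\nu<1/2$, and $m$ regression labels with noise level $\sigma$. The signal is $t$-sparse, where $t=d$ is allowed. Put $D=t\ln(ed/t)$, $\bar n=(1-2\nu)^2n$, and

$$
\Psi:=\min\left\{1,\ \frac{\ln d}{m}+\sigma\sqrt{\frac{\ln d}{m}}+\frac{1}{\ln(2+\bar n/D)}\right\}.
$$

- The normalized signals that agree with a given classifier up to error $\delta$ are covered by $d^{O(1/\epsilon^2)}$ balls of radius $\epsilon$, whenever $\epsilon^2\gtrsim1/\ln(1/\delta)$ (Theorem 5).
- An estimator attains risk $O(\Psi)$ without knowing the covariate distribution or $\nu$ (Theorem 6). *The number of regression examples it needs does not depend on the sparsity.* When the distribution is known, the same method postprocesses any accurate classifier (Corollary 7).
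- On the cube, no estimator improves on $\Psi$ for $m\le\sqrt t$ (Theorem 8). Even $2$-sparse signals require $\Omega(\ln d)$ regression examples. Hence *no algorithm extends the $O(t/m)$ guarantee to all sub-Gaussian covariates*.

The proof of Theorem 5 selects a distribution on candidate signals whose covariance is stable under conditioning. It then steers this distribution with a noisy observation of the covariate, one eigendirection at a time.

### 1.1 Related work

The failure of identifiability on the cube is known in one-bit compressive sensing. Ai et al. (2014) avoid it by assuming independent coordinates and a signal with small $\ell_\infty$ norm. Dirksen and Mendelson (2021) avoid it by adding random thresholds before signs are taken. We keep the original labels and allow every signal.

Xu et al. (2020) combine actively chosen comparisons with a dimension-free number of regression labels, for log-concave covariates. There, as in the Gaussian case, the binary data determine the direction of the signal. We know of no earlier few-shot guarantee for general sub-Gaussian covariates, where they do not. Appendix A discusses the origins of our techniques.

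## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B_2^d$ for its unit ball. For matrices, $\|\cdot\|_*$ is the trace norm. A set is *$\epsilon$-separated* if its distinct points are at distance at least $\epsilon$. Entropy $H$, relative entropy $\mathrm{KL}$, and mutual information $I$ are in nats. We take $d\ge2$ and $\operatorname{sign}(0)=1$. Constants $C,c>0$ depend only on the parameter $K$ below and may vary between occurrences.

### 2.1 Covariates and signal

Let $\Sigma=\mathbb E\,xx^\top$ be positive definite, and let $\|\theta\|_\Sigma=|\Sigma^{1/2}\theta|$. The regression risk is $L(\theta)=\|\theta-\theta^\star\|_\Sigma^2$.

**Assumption 1 (Sub-Gaussian covariates).** Whenever $\|\theta\|_\Sigma=1$, we have $\mathbb E\exp\big((x^\top\theta)^2/K^2\big)\le2$.

Centered Gaussians and the uniform distribution on the cube satisfy this with $K=2$.

**Assumption 2 (Signal).** The signal has at most $t$ nonzero entries, where $1\le t\le d$, and $\|\theta^\star\|_\Sigma\le1$.

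### 2.2 Data and version spaces

We observe two independent i.i.d. samples. In the classification sample $\{(x_i,\hat y_i)\}_{i=1}^n$, the labels satisfy $\mathbb P(\hat y_i\ne\operatorname{sign}(x_i^\top\theta^\star)\mid x_i)\le\nu$. In the regression sample $\{(x_i',y_i')\}_{i=1}^m$, we have $y_i'=x_i'^\top\theta^\star+\zeta_i$ with independent $\zeta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. The overparameterized regime $D\ll n\ll d$ is included.

**Definition 3 (Version space).** For a measurable classifier $h:\mathbb R^d\to\{\pm1\}$ and $\delta\in(0,1)$, let

$$
V_\delta(h):=\{\theta:\ \|\theta\|_\Sigma\le1,\ \ \mathbb P(h(x)\,x^\top\theta<0)\le\delta\}.
$$

## 3 Zero-shot task shift

Classification alone need not identify $\theta^\star$, but we show that it narrows $\theta^\star$ down to a short list. Every direction in a version space is one in which $h(x)x$ is almost bounded from below. The key lemma says that a sub-Gaussian vector cannot be almost bounded in too many directions.

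**Lemma 4 (Minoration with an information constraint).** There is an absolute constant $C_0\ge1$ with the following property. Let $\xi\in\mathbb R^d$ have mean zero and identity covariance, and suppose that $\mathbb Ee^{\langle\xi,w\rangle}\le e^{\kappa^2|w|^2/2}$ for all $w$, where $\kappa\ge1$. Let $T\subset B_2^d$ be $\frac12$-separated with $|T|\ge16$, and let $\beta>0$ satisfy

$$
\ln|T|\ge C_0\kappa^6\beta^2\ln d .
$$

Then there is a random element $v$ of $T$, defined jointly with $\xi$, such that

$$
I(\xi;v)\le\beta^2\qquad\text{and}\qquad\mathbb E\langle\xi,v\rangle\ge\frac{\beta}{128\kappa}.
$$

The proof is in Appendix B. Taking the largest allowed $\beta$ gives

$$
\mathbb E\max_{v\in T}\langle\xi,v\rangle\gtrsim\kappa^{-4}\sqrt{\frac{\ln|T|}{\ln d}}.
$$

This is Sudakov's Gaussian bound with a loss of $\sqrt{\ln d}$. The loss is necessary, as the cube with $T=\{e_1,\dots,e_d\}$ shows. The bound on $I(\xi;v)$ prevents $v$ from exploiting rare events, which lets us treat imperfect classifiers.

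**Theorem 5.** Under Assumption 1, let $h$ be any classifier and let $\epsilon^2\ge C/\ln(1/\delta)$. Every subset $T\subset V_\delta(h)$ that is $\epsilon$-separated in $\|\cdot\|_\Sigma$ satisfies

$$
\ln|T|\le\frac{C\ln d}{\epsilon^2}.
$$

The proof is in Appendix C. For comparison, the whole unit ball has metric entropy of order $d$ at a fixed scale.

## 4 Few-shot task shift

### 4.1 Least-squares on a short list

We first estimate the version space, and then use the regression sample to choose from a net of it. Let $\widehat{\operatorname{err}}(\theta)$ be the fraction of classification labels that differ from $\operatorname{sign}(x_i^\top\theta)$, and let $\|\theta\|_n^2=\frac1n\sum_i(x_i^\top\theta)^2$. The constants $C_1,c_1$ are fixed in Appendix D.

> **Algorithm 1 (Empirical version space).** Return the set $\hat V$ of $t$-sparse vectors $\theta$ with $\|\theta\|_n\le2$ and
> $$\widehat{\operatorname{err}}(\theta)\le\min_{\theta'\ t\text{-sparse}}\widehat{\operatorname{err}}(\theta')+2C_1\sqrt{D/n}.$$

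> **Algorithm 2 (Least-squares on a greedy net).** The input is a bounded set $V$, a norm, and the regression sample.
> 1. Set $\Lambda=\min\{c_1m,\ \sqrt{m\ln d}/\sigma\}$ and $M=\lceil e^\Lambda\rceil$.
> 2. Pick any $\theta_1\in V$. For $i=2,\dots,M$, pick $\theta_i\in V$ whose distance to $\{\theta_1,\dots,\theta_{i-1}\}$ is at least half the supremum of that distance over $V$.
> 3. Return the minimizer $\hat\theta_{\rm post}$ of $\sum_i(y_i'-x_i'^\top\theta)^2$ over $\{\theta_1,\dots,\theta_M\}$.

**Theorem 6.** Suppose Assumptions 1 and 2 hold and $n\ge CD$. With probability at least $1-12/d$, Algorithm 2 applied to $\hat V$ and $\|\cdot\|_n$ satisfies
$$L(\hat\theta_{\rm post})\le C\Psi .$$

If $n<CD$, the zero estimator already has risk $O(\Psi)$. If the covariate distribution is known, a trained classifier can replace the classification sample.

**Corollary 7.** Suppose Assumption 1 holds and $\|\theta^\star\|_\Sigma\le1$. Let $h$ be a fixed classifier with $\mathbb P(h(x)\ne\operatorname{sign}(x^\top\theta^\star))\le\delta$. With probability at least $1-8/d$, Algorithm 2 applied to $V_\delta(h)$ and $\|\cdot\|_\Sigma$ satisfies

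$$
L(\hat\theta_{\rm post})\le C\left(\frac{\ln d}{m}+\sigma\sqrt{\frac{\ln d}{m}}+\frac1{\ln(1/\delta)}\right).
$$

Both results are proved in Appendix D. In particular, any vanishing bound on the classification error of the MNI yields regression consistency once $m\gg(1+\sigma^2)\ln d$, even for dense signals.

### 4.2 Lower bounds

All three terms in $\Psi$ are necessary, already for independent isotropic covariates.

**Theorem 8.** There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $x$ be uniform on $\{\pm1\}^d$ with $d\ge d_0$, let $2\le t\le d$, and fix any estimator $\hat\theta$.

1. If $1\le m\le\sqrt t$, then for some signal and label noise allowed by Section 2, $L(\hat\theta)\ge c\Psi$ with probability at least $\frac12$.
2. If $1\le m\le c\ln d$, then for some $2$-sparse signal of norm at most one, $L(\hat\theta)\ge c$ with probability at least $\frac12$. This holds for every $n$, even when $\sigma=\nu=0$.

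Thus, for fixed $K\ge2$, $d\ge d_0$, $t\ge2$, and $m\le\sqrt t$, the minimax rate in probability is $\Psi$. In this range, with bounded $\sigma$, uniformly consistent task shift is possible exactly when $\bar n\gg D$ and $m\gg\ln d$.

The tail assumption cannot be weakened to sub-exponential tails.

**Proposition 9.** Let $d=k(k+1)/2$ with $k\ge8$. There is a covariate distribution with the following properties.

1. For an absolute constant $c>0$, $\mathbb E\exp(c|x^\top\theta|)\le2$ whenever $\|\theta\|_\Sigma=1$.
2. For every $n$, every $m\le\sqrt d/2$, and every estimator, $\sup_{\|\theta^\star\|_\Sigma\le1}\mathbb E L(\hat\theta)\ge1/6$, even when $\sigma=\nu=0$.

Both lower bounds are proved in Appendix E.

## 5 Discussion

Few-shot task shift survives the removal of Gaussianity, independence, and sparsity, at the price of logarithmically many regression examples. Three questions remain. Our algorithms search over supports and nets, and we do not know whether $\Psi$ is attainable in polynomial time. We have not treated tails strictly between sub-exponential and sub-Gaussian. Finally, our matching lower bound stops at $m=\sqrt t$, and the rate must change once the regression sample is large enough to be used alone.

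## References

- Ai, A., Lapanowski, A., Plan, Y., and Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.* 441.
- Bai, Y., Wu, X., and Özgür, A. (2023). Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory* 69.
- Bednorz, W., Martynek, R., and Meller, R. (2026). Sudakov minoration for unconditional log-concave vectors. arXiv:2609.31782.
- Brandão, F. and Harrow, A. (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.
- Carl, B. and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94.
- Dirksen, S. and Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.* 23.
- Do Ba, K., Indyk, P., Price, E., and Woodruff, D. (2010). Lower bounds for sparse recovery. *SODA*.
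- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.
- LaBonte, T., Lai, K.-W., and Muthukumar, V. (2025). Task shift: from classification to regression in overparameterized linear models. arXiv:2502.13285.
- Latała, R. (2014). Sudakov-type minoration for log-concave vectors. *Studia Math.* 223.
- Lee, J., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.
- Liptser, R. and Shiryaev, A. (2001). *Statistics of Random Processes I*. Springer.
- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Montgomery-Smith, S. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.
- Pisier, G. (2017). On uniformly bounded orthonormal Sidon systems. *Math. Res. Lett.* 24.
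- Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.
- Raskutti, G., Wainwright, M., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* 57.
- Talagrand, M. (1993). Regularity of infinitely divisible processes. *Ann. Probab.* 21.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Watrous, J. (2018). *The Theory of Quantum Information*. Cambridge University Press.
- Xu, Y., Balakrishnan, S., Singh, A., and Dubrawski, A. (2020). Regression with comparisons: escaping the curse of dimensionality with ordinal information. *J. Mach. Learn. Res.* 21.

# Appendix

## A Expanded related work

**Minoration.** For independent signs, minoration is classical (Carl and Pajor, 1988; Talagrand, 1993). Montgomery-Smith (1990) shows that an almost bounded Rademacher sum has coefficients close to an $\ell_1$ ball, which explains the form of Theorem 5. For dependent coordinates, the literature concentrates on log-concave vectors (Latała, 2014; Bednorz et al., 2026). Eskenazis and Ivanisvili (2022) use boundedness to learn low-degree functions on the cube from logarithmically many samples.

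**Gaussian comparison.** Talagrand's comparison theorem bounds sub-Gaussian processes from above; see van Handel (2025) for its convex-order form and Pisier (2017) for a dual use. Together with Pisier's $K$-convexity bound, it gives a reverse comparison for second moments of norms that loses a factor $\ln d$. Lemma 4 loses only $\sqrt{\ln d}$, requires no symmetry, and controls mutual information. Theorem 5 needs all three properties.

**Techniques.** The measure-valued process in Appendix B is a regularized, coordinate-by-coordinate form of the stochastic localization of Eldan (2013). Using von Neumann entropy as a potential with range $\ln d$ is an idea found in Brandão and Harrow (2013) and Lee et al. (2015). Information-constrained couplings appear in Bai et al. (2023) and Liu (2025). Our lower bounds adapt the layering argument of Do Ba et al. (2010) and the sparse packing argument of Raskutti et al. (2011).

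## B Key lemma: minoration with an information constraint

This appendix proves Lemma 4. The standard facts (F1)–(F6) are stated in Appendix F. We begin by finding a distribution on $T$ with a stable covariance.

**Lemma 10.** Let $T\subset B_2^d$ be $\frac12$-separated with $|T|\ge16$, and let $A>0$ satisfy $2A\ln(d+2)\le\ln|T|$. There is a distribution $\pi$ on $T$, with covariance $\Gamma$, such that $\frac1{32}\le\operatorname{Tr}\Gamma\le1$ and every random distribution $\pi'$ with $\mathbb E\pi'=\pi$ satisfies

$$
\mathbb E\|\operatorname{Cov}(\pi')-\Gamma\|_*\le6\sqrt{2\,\mathbb E\,\mathrm{KL}(\pi'\|\pi)/A}.
$$

*Proof.* Lift $v\in T$ to the unit vector $\tilde v=(1,v,\sqrt{1-|v|^2})/\sqrt2\in\mathbb R^{d+2}$. Let $\rho_\pi=\mathbb E_\pi\tilde v\tilde v^\top$. Its von Neumann entropy $S(\rho_\pi)=-\operatorname{Tr}\rho_\pi\ln\rho_\pi$ lies in $[0,\ln(d+2)]$. Choose $\pi$ to maximize the continuous function

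$$
H(\pi)-A\,S(\rho_\pi).
$$

Comparison with the uniform distribution gives $H(\pi)\ge\frac12\ln|T|$. If $q$ is the largest atom of $\pi$, then $H(\pi)\le\ln2+(1-q)\ln|T|$, so $1-q\ge\frac14$. Independent draws $v,v'$ from $\pi$ therefore differ with probability at least $\frac14$. Hence $\operatorname{Tr}\Gamma=\frac12\mathbb E|v-v'|^2\ge\frac1{32}$. Also $\operatorname{Tr}\Gamma\le\mathbb E|v|^2\le1$.

Now let $\mathbb E\pi'=\pi$, so that $\mathbb E\rho_{\pi'}=\rho_\pi$. By (F2) and then the maximality of $\pi$,

$$
\tfrac12\mathbb E\|\rho_{\pi'}-\rho_\pi\|_*^2\le S(\rho_\pi)-\mathbb ES(\rho_{\pi'})\le\frac{H(\pi)-\mathbb EH(\pi')}{A}=\frac{\mathbb E\,\mathrm{KL}(\pi'\|\pi)}{A}.
$$

The mean $\mu$ and the second moment matrix of $\pi$ are blocks of $2\rho_\pi$. Each thus changes by at most $2\|\rho_{\pi'}-\rho_\pi\|_*$ in trace norm. Since $\|\mu'\mu'^\top-\mu\mu^\top\|_*\le2|\mu'-\mu|$, the covariance changes by at most $6\|\rho_{\pi'}-\rho_\pi\|_*$. Jensen's inequality completes the proof. ∎

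*Proof (Lemma 4).* Set

$$
\alpha=\frac1{2\kappa},\qquad\eta=\frac{\alpha^2}8,\qquad A=\frac{1152\,\beta^2}{\eta^3}.
$$

For a large enough $C_0$, Lemma 10 applies. Let $\pi$ and $\Gamma$ be as given there, and let $\tau=\operatorname{Tr}\Gamma$. The hypotheses are invariant under a common rotation of $\xi$ and $T$. We may therefore assume that $\Gamma$ is diagonal, with entries $\gamma_1\ge\dots\ge\gamma_p>0$ followed by zeros. Time $s$ runs over $[0,p]$, and **at time $s$ we write $j=\lceil s\rceil$**.

**Step 1: Observe $\xi$ one coordinate at a time.** Let $B$ be a real Brownian motion independent of $\xi$. Define $dY_s=\alpha\xi_j\,ds+dB_s$ with $Y_0=0$. Let $\mathcal F_s$ be the filtration of $Y$, and let $a_s=\mathbb E[\xi\mid\mathcal F_s]$. By (F4), there is an $\mathcal F$-Brownian motion $W$ with

$$
da_s=b_s\,dW_s,\qquad b_s=\alpha\operatorname{Cov}(\xi,\xi_j\mid\mathcal F_s)\in\mathbb R^d .
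$$

Fix an integer $k\le p$. Given $\xi$, the law of $Y_{[0,k]}$ has relative entropy $\frac{\alpha^2}2\sum_{i\le k}\xi_i^2$ with respect to Wiener measure. Thus $I(\xi;Y_{[0,k]})\le\alpha^2k/2$.

Applying (F1) to linear functions shows that every law $Q$ satisfies $|\mathbb E_Q\xi|^2\le2\kappa^2\,\mathrm{KL}(Q\,\|\operatorname{law}(\xi))$. Take $Q$ to be the posterior at time $k$ and average. With the Itô isometry, this gives

$$
\int_0^k\mathbb E|b_s|^2ds=\mathbb E|a_k|^2\le\kappa^2\alpha^2k=\frac k4 .
$$

For $s\le k$, the martingale property gives $\mathbb E\,b_{s,j}=\alpha(1-\mathbb E a_{s,j}^2)\ge\alpha(1-\mathbb E a_{k,j}^2)$. Consequently,

$$
\int_0^k\mathbb E\,b_{s,j}\,ds\ge\alpha\big(k-\mathbb E|a_k|^2\big)\ge\frac{3\alpha k}4 .
$$

Multiply the last two displays by $\gamma_k-\gamma_{k+1}\ge0$, where $\gamma_{p+1}=0$, and sum over $k$:

$$
\int_0^p\gamma_j\,\mathbb E|b_s|^2ds\le\frac\tau4,\qquad\int_0^p\gamma_j\,\mathbb E\,b_{s,j}\,ds\ge\frac{3\alpha\tau}4.\tag{1}
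$$

**Step 2: Steer $\pi$ with the same Brownian motion.** Define distributions $\pi_s$ on $T$, with mean $\mu_s$ and covariance $\Gamma_s$, by $\pi_0=\pi$ and

$$
d\pi_s(v)=\beta\langle v-\mu_s,u_s\rangle\,\pi_s(v)\,dW_s,\qquad u_s:=\gamma_j(\Gamma_s+\eta\gamma_j\mathrm I)^{-1}e_j .
$$

On each unit time interval, the coefficients are smooth on the probability simplex, and $|u_s|\le1/\eta$. Total mass is conserved, and each $\pi_s(v)$ is $\pi(v)$ times a stochastic exponential with bounded integrand. So there is a unique strong solution, and it is a martingale with values in the simplex. Itô's formula gives

$$
d\mu_s=\beta\Gamma_su_s\,dW_s=\beta\gamma_j(e_j-\eta u_s)\,dW_s,\qquad
\mathbb E\,\mathrm{KL}(\pi_p\|\pi)=\frac{\beta^2}2\int_0^p\mathbb E\,u_s^\top\Gamma_su_s\,ds.\tag{2}
$$

One quantity controls both the relative entropy and the error term $\eta u_s$. For $G\succeq0$ and $i\le p$, put $f_i(G)=\gamma_i^2\,e_i^\top(G+\eta\gamma_i\mathrm I)^{-1}e_i$, and define

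$$
\Phi:=\int_0^p\mathbb Ef_j(\Gamma_s)\,ds=\int_0^p\mathbb E\big[u_s^\top\Gamma_su_s+\eta\gamma_j|u_s|^2\big]ds.\tag{3}
$$

**Step 3: Show that $\Phi\le2\tau$.** Since $f_i\le\gamma_i/\eta$, we first have $\Phi\le\tau/\eta$. Then (2) and Lemma 10 give

$$
\mathbb E\|\Gamma_p-\Gamma\|_*\le6\sqrt{\frac{\beta^2\tau}{\eta A}}=\eta\sqrt{\frac\tau{32}}\le\eta\tau.\tag{4}
$$

The law of total covariance gives $\Gamma_s\succeq\mathbb E[\Gamma_p\mid\mathcal F_s]$. Each $f_i$ is convex and is decreasing in the semidefinite order. Therefore $\mathbb Ef_j(\Gamma_s)\le\mathbb Ef_j(\Gamma_p)$, and

$$
\Phi\le\mathbb E\sum_{i\le p}f_i(\Gamma_p).\tag{5}
$$

For $\lambda>0$ and any decomposition $w=G^{1/2}y+z$, we have

$$
w^\top(G+\lambda\mathrm I)^{-1}w\le|y|^2+|z|^2/\lambda .
$$

Indeed, $w=N(y,z/\sqrt\lambda)$ for $N=[\,G^{1/2}\ \ \sqrt\lambda\,\mathrm I\,]$, and $N^\top(NN^\top)^{-1}N$ is an orthogonal projection. Apply this with $\lambda=\eta\gamma_i$ and

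$$
w=\gamma_ie_i,\qquad y=\sqrt{\gamma_i}\,e_i,\qquad z=\sqrt{\gamma_i}\,(\Gamma^{1/2}-G^{1/2})e_i .
$$

Summing over $i$ and using (F3) yields

$$
\sum_{i\le p}f_i(G)\le\tau+\frac{\|\Gamma^{1/2}-G^{1/2}\|_F^2}\eta\le\tau+\frac{\|\Gamma-G\|_*}\eta .
$$

Together with (4) and (5), this proves $\Phi\le2\tau$.

**Step 4: Draw $v$.** Given $(\xi,Y)$, draw $v$ from $\pi_p$. The marginal law of $v$ is $\pi$, and $\xi\to Y\to v$ is a Markov chain. By (2) and (3),

$$
I(\xi;v)\le I(Y;v)=\mathbb E\,\mathrm{KL}(\pi_p\|\pi)\le\beta^2\Phi/2\le\beta^2 .
$$

Since $a_0=0$, the Itô isometry gives

$$
\mathbb E\langle\xi,v\rangle=\mathbb E\langle a_p,\mu_p\rangle=\beta\int_0^p\gamma_j\,\mathbb E\langle b_s,e_j-\eta u_s\rangle\,ds .
$$

By (1), (3), and Cauchy–Schwarz, this is at least

$$
\beta\left(\frac{3\alpha\tau}4-\sqrt{\frac\tau4}\sqrt{\eta\Phi}\right)\ge\beta\tau\left(\frac{3\alpha}4-\sqrt{\frac\eta2}\right)=\frac{\beta\tau\alpha}2\ge\frac\beta{128\kappa}.\qquad∎
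$$

## C Zero-shot task shift: the size of the version space

*Proof (Theorem 5).* Let $z=h(x)\Sigma^{-1/2}x$ and $\bar z=\mathbb Ez$. Then $\mathbb Ezz^\top=\mathrm I$ and $|\bar z|\le1$. With an independent uniform sign $\omega$, put

$$
\xi=\bar z-z+\omega\bar z .
$$

This vector is centered and has identity covariance. By Assumption 1, it satisfies the hypothesis of Lemma 4 with $\kappa$ depending only on $K$.

Let $V=\Sigma^{1/2}V_\delta(h)\subset B_2^d$ and $\ell=\ln(1/\delta)$. For $w\in V$, the inequality $\langle z,w\rangle\ge0$ implies $\langle\xi,w\rangle\le2$. Hence

$$
\mathbb P(\langle\xi,w\rangle>2)\le\delta\qquad\text{for all }w\in V.\tag{6}
$$

**One scale.** Fix $w_0\in B_2^d$ and $r\in(0,1]$, and set $\beta=512\kappa/r$. Let $T'\subset V\cap(w_0+rB_2^d)$ be $r/2$-separated. We claim that

$$
\ln|T'|<C_0\kappa^6\beta^2\ln d\qquad\text{whenever }r>2^{20}\kappa^3/\sqrt\ell.\tag{7}
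$$

Suppose the first inequality fails, so in particular $|T'|\ge16$. Lemma 4, applied to $(T'-w_0)/r$, gives a random $v\in T'$ with $I(\xi;v)\le\beta^2$ and $\mathbb E\langle\xi,v-w_0\rangle\ge4$. Let

$$
Z=\langle\xi,v-w_0\rangle\,\mathbf 1\{\langle\xi,v\rangle>2\}.
$$

We have $\langle\xi,v-w_0\rangle\le2+|\langle\xi,w_0\rangle|+Z$ and $\mathbb E|\langle\xi,w_0\rangle|\le1$. Therefore $\mathbb EZ\ge1$.

Take $\lambda=\sqrt{\ell/2}/(\kappa r)$. Under the product of the laws of $\xi$ and $v$, Cauchy–Schwarz and (6) give

$$
\mathbb E_{\rm prod}\,e^{\lambda Z}\le1+\sqrt\delta\,e^{\kappa^2\lambda^2r^2}=2 .
$$

By (F1), $\lambda\le\lambda\mathbb EZ\le\beta^2+\ln2\le2\beta^2$. This implies $r\le2^{20}\kappa^3/\sqrt\ell$, which proves (7).

**All scales.** If $\epsilon>2$, then $|T|\le1$ and there is nothing to prove. Otherwise, let $J$ be the least integer with $2^{-J}<\epsilon/2$. The radii $r=2^{-i}$ with $0\le i<J$ are at least $\epsilon/2$, so (7) applies to each of them.

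A maximal separated set is a cover. Hence the part of $V$ in a ball of radius $r$ is covered by $\exp(C\ln d/r^2)$ balls of radius $r/2$ centered in $V$. Starting from $B_2^d$ and iterating, we cover $V$ by at most

$$
\exp\Big(C\ln d\sum_{i<J}4^i\Big)\le\exp(C'\ln d/\epsilon^2)
$$

balls of radius $2^{-J}$. Each contains at most one point of $\Sigma^{1/2}T$. ∎

## D Few-shot task shift: upper bounds

We first record the usual guarantee for least-squares over a finite set.

**Lemma 11.** For a small enough $c_1$, let $\ln d\le\Lambda\le c_1m$, and fix a list of at most $\lceil e^\Lambda\rceil$ vectors. With probability at least $1-8/d$, the least-squares choice $\hat\theta$ from the list satisfies

$$
L(\hat\theta)\le C\Big(\min_{\theta\in\text{list}}L(\theta)+\sigma^2\Lambda/m\Big).
$$

*Proof.* Let $\Delta(\theta)^2=\frac1m\sum_i(x_i'^\top(\theta-\theta^\star))^2$ and $q=2\sigma\sqrt{\Lambda/m}$. For each $\theta$ in the list, (F5) and the Gaussian tail bound give

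$$
\tfrac12L(\theta)\le\Delta(\theta)^2\le2L(\theta),\qquad\Big|\frac1m\sum_i\zeta_i\,x_i'^\top(\theta-\theta^\star)\Big|\le q\,\Delta(\theta),
$$

except with probability $4e^{-2\Lambda}$. The union bound costs at most $8e^{-\Lambda}\le8/d$.

Comparing the empirical loss of $\hat\theta$ with that of any $\theta$ in the list gives $\Delta(\hat\theta)^2-2q\Delta(\hat\theta)\le\Delta(\theta)^2+2q\Delta(\theta)$. Thus $\Delta(\hat\theta)\le\Delta(\theta)+2q$, and the claim follows. ∎

*Proof (Theorem 6).* Note that $D\ge\ln d$. Apply (F5) to each of the at most $e^{2D}$ coordinate subspaces of dimension $\min\{2t,d\}$. With probability at least $1-2/d$,

$$
\tfrac12\|\theta\|_\Sigma\le\|\theta\|_n\le2\|\theta\|_\Sigma\qquad\text{for all }2t\text{-sparse }\theta.\tag{8}
$$

If $t$-sparse halfspaces shatter $k\ge t$ points, Sauer's lemma gives $2^k\le\binom dt(ek/t)^t$. Their VC dimension is therefore $O(D)$. Let $\operatorname{err}(\theta)=\mathbb E\,\widehat{\operatorname{err}}(\theta)$. By (F6), for a suitable $C_1$ and with probability at least $1-2/d$,

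$$
|\widehat{\operatorname{err}}(\theta)-\operatorname{err}(\theta)|\le C_1\sqrt{D/n}\qquad\text{for all }t\text{-sparse }\theta.\tag{9}
$$

Condition on a classification sample satisfying (8) and (9). Let $h(x)=\operatorname{sign}(x^\top\theta^\star)$. The noise condition implies

$$
\operatorname{err}(\theta)-\operatorname{err}(\theta^\star)\ge(1-2\nu)\,\mathbb P\big(\operatorname{sign}(x^\top\theta)\ne h(x)\big).
$$

It follows that $\theta^\star\in\hat V$. It also follows that every $\theta\in\hat V$ has $\|\theta\|_\Sigma\le4$ and disagrees with $h$ with probability at most $\delta:=4C_1\sqrt{D/\bar n}$.

In particular, $L(\hat\theta_{\rm post})\le25$. This suffices when $\delta\ge\frac12$ or $\Lambda<\ln d$, because $\Psi\ge c$ in those cases. Otherwise $\hat V/4\subset V_\delta(h)$ and $\ln(1/\delta)\ge c\ln(2+\bar n/D)$.

Let $r$ be the supremum over $\hat V$ of the $\|\cdot\|_n$-distance to $\{\theta_1,\dots,\theta_M\}$. This supremum does not increase as points are added, so the $M$ points are pairwise at least $r/2$ apart. If $r>0$, then by (8) the points $\theta_i/4$ form an $r/16$-separated subset of $V_\delta(h)$ in $\|\cdot\|_\Sigma$. Since $\ln M\ge\Lambda$, Theorem 5 gives

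$$
r^2\le C\left(\frac{\ln d}\Lambda+\frac1{\ln(1/\delta)}\right).
$$

As $\theta^\star\in\hat V$, some list element has risk at most $4r^2$. The list is independent of the regression sample, so Lemma 11 applies. Finally, our choice of $\Lambda$ gives

$$
\frac{\ln d}\Lambda+\frac{\sigma^2\Lambda}m\le\frac{\ln d}{c_1m}+2\sigma\sqrt{\frac{\ln d}m}.\qquad∎
$$

*Proof (Corollary 7).* Here $\theta^\star\in V_\delta(h)$, so the risk is at most $4$. This covers the case $\Lambda<\ln d$. Otherwise, the last two paragraphs of the preceding proof apply directly in $\|\cdot\|_\Sigma$, without (8) or (9). ∎

## E Few-shot task shift: lower bounds

### E.1 The Boolean cube

*Proof (Theorem 8).* We use one family of packings for all three terms of $\Psi$.

**Packings.** For $1\le k\le d':=d-1$, consider the vectors supported on coordinates $2,\dots,d$ with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. There are at least $(2d'/k)^k$ of them. At most $(18ed'/k)^{k/9}$ lie within Hamming distance $k/9$ of a given one. Greedy selection gives a $\frac13$-separated set $U_k$ with

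$$
\ln|U_k|\ge\tfrac k9\ln(ed/k).
$$

This is at least $\frac k{18}\ln d$ if $k\le\sqrt d$, and at least $D/18$ if $k=t-1$. For $d\ge d_0$, we always have $|U_k|\ge16$.

**Reduction to testing.** Let $u$ be uniform on $U_k$, and let $w$ be a random vector with $|w-u|\le\frac1{19}$. Put $\theta^\star=(e_1+bw)/2$ with $0<b\le\frac12$, so that $|\theta^\star|\le1$. An estimate with risk below $b^2/400$ locates $u$ within $\frac1{10}+\frac1{19}<\frac16$, and therefore identifies it. By Fano's inequality,

$$
I(u;\text{data})\le\tfrac14\ln|U_k|\quad\Longrightarrow\quad\mathbb P\big(L(\hat\theta)\ge b^2/400\big)\ge\tfrac12.\tag{10}
$$

The conclusion then holds for some fixed signal in the support of the prior. In the first two constructions no labels are flipped and $\|bw\|_1<1$. Each sign label then equals the first coordinate of its covariate, so the classification sample carries no information.

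**The term $\ln d/m$.** Let $k=\lceil288m/\ln d\rceil$. Under the hypothesis of part 2, $k=1$. Under that of part 1, either $k=1$ or, for large $d_0$, $k\le m/2\le\sqrt t/2$. In all cases $k^2\le t-1$.

Draw $u_1,\dots,u_k$ independently and uniformly from $U_k$, and put $w_i=\sum_{l=i}^k20^{i-l}u_l$. Each $w_i$ is $k^2$-sparse, with $|w_i-u_i|\le\frac1{19}$ and $\|w_i\|_1\le\frac{20}{19}\sqrt k$.

For $x\in\{\pm1\}^d$, the number $\sqrt k\,20^{k-1}x^\top w_1$ is an integer of absolute value at most $2k\,20^{k-1}$. It therefore takes at most $40^k$ values. Let $X'$ be the regression design matrix. The chain rule gives

$$
\sum_{i=1}^kI(u_i;X'w_i\mid X')=\sum_{i=1}^kI(u_i;X'w_1\mid X',u_1,\dots,u_{i-1})\le mk\ln40 .
$$

So for some $i$, the $i$th term is at most $4m\le\frac14\ln|U_k|$. Use $(u,w)=(u_i,w_i)$ and $b=1/(2\sqrt k)$ in (10); regression noise can only reduce the information. The resulting bound is $1/(1600k)\ge c\min\{1,\ln d/m\}$. When $k=1$ the signal is $2$-sparse, which proves part 2.

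**The term $\sigma\sqrt{\ln d/m}$.** We may assume $\sigma^2\ge\ln d/m$, since otherwise the first term is larger. Take $k=\lceil\sigma^{-1}\sqrt{m/\ln d}\rceil$, which is at most the previous value of $k$. Let $w=u$ and $b=1/(3\sqrt k)$. Comparison with the data distribution for the signal $e_1/2$ gives

$$
I(u;\text{data})\le\frac{mb^2}{8\sigma^2}\le\frac{k\ln d}{72}\le\tfrac14\ln|U_k|.
$$

So (10) gives the bound $c/k\ge c'\min\{1,\sigma\sqrt{\ln d/m}\}$.

**The term $1/\ln(2+\bar n/D)$.** Take $k=t-1$, $w=u$, and $b^2=1/(48\ln(2+\bar n/D))$. By Hoeffding's inequality, $\operatorname{sign}(x^\top\theta^\star)$ differs from the first coordinate of $x$ with probability at most

$$
q:=2e^{-1/(2b^2)}=2(2+\bar n/D)^{-24}.
$$

If $\nu<\frac14$, flip no labels. Given its covariate, each label has entropy at most the binary entropy of $q$, which is at most $2\sqrt q$. Also $n\le4\bar n$.

If $\nu\ge\frac14$, flip each label with probability $\nu$. Comparing with the signal $e_1/2$, each label carries information at most $q(1-2\nu)\ln\frac{1-\nu}\nu\le4q(1-2\nu)^2$.

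In both cases the classification sample carries information at most $8\bar n\sqrt q\le D/144$. Since $x^\top u$ takes at most $2t$ values, the regression sample carries at most $m\ln(2t)\le\sqrt t\ln(2t)$. The ratio $\sqrt t\ln(2t)/D$ tends to zero uniformly in $t$ as $d\to\infty$, so this is also at most $D/144$ for large $d_0$.

The two samples are independent given $u$. Hence $I(u;\text{data})\le D/72\le\frac14\ln|U_k|$, and (10) applies.

The largest of the three lower bounds is at least $c\Psi$, which proves part 1. ∎

### E.2 Sub-exponential covariates

*Proof (Proposition 9).* We embed phase retrieval. Identify $\mathbb R^d$ with the symmetric $k\times k$ matrices under the trace inner product. Let $x=\omega gg^\top$, where $g\sim\mathcal N(0,\mathrm I_k)$ and $\omega$ is an independent uniform sign. Then $\|\theta\|_\Sigma^2=2\|\theta\|_F^2+(\operatorname{Tr}\theta)^2$. The first property follows by diagonalizing $\theta$ and applying Bernstein's inequality.

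Let $\theta^\star=ww^\top/\sqrt3$ with $w$ uniform on the unit sphere, so that $\|\theta^\star\|_\Sigma=1$. Almost surely each sign label equals $\omega$, so the classification sample is uninformative.

Let $\Pi$ project onto the span of the $m\le k/2$ Gaussian vectors in the regression sample. Reveal $\Pi w$, which determines the regression labels. Let $w'$ be a conditionally independent copy of $w$. The components of $w$ and $w'$ in $\ker\Pi$ have independent uniform directions, so

$$
\mathbb E\langle w,w'\rangle^2\le\mathbb E|\Pi w|^4+\frac1{k-m}\le\frac mk+\frac2k\le\frac34 .
$$

The Bayes risk is therefore at least

$$
\tfrac16\,\mathbb E\|ww^\top-w'w'^\top\|_\Sigma^2=\tfrac23\big(1-\mathbb E\langle w,w'\rangle^2\big)\ge\tfrac16.\qquad∎
$$

## F Background lemmas

**(F1) Donsker–Varadhan inequality.** For probability measures $P,Q$ and a $Q$-integrable $Z$, we have $\mathbb E_QZ\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^Z$.

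**(F2) Quantum Pinsker inequality** (Watrous, 2018, Chapter 5). For positive semidefinite $\rho,\rho'$ of unit trace, $\frac12\|\rho'-\rho\|_*^2\le\operatorname{Tr}\rho'(\ln\rho'-\ln\rho)$.

**(F3) Powers–Størmer inequality** (Powers and Størmer, 1970). For $G,G'\succeq0$, we have $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$.

**(F4) Filtering equation** (Liptser and Shiryaev, 2001, Chapters 7 and 8). Let $\xi$ be a sub-Gaussian vector, $B$ an independent Brownian motion, and $g_s$ a bounded deterministic vector function. Let $dY_s=\langle g_s,\xi\rangle ds+dB_s$, with filtration $\mathcal F_s$, and let $a_s=\mathbb E[\xi\mid\mathcal F_s]$. Then $dW_s=dY_s-\langle g_s,a_s\rangle ds$ defines an $\mathcal F$-Brownian motion, and $da_s=\operatorname{Cov}(\xi\mid\mathcal F_s)\,g_s\,dW_s$.

**(F5) Covariance estimation** (Vershynin, 2018, Theorem 4.6.1). Under Assumption 1, fix a $k$-dimensional subspace and draw $N\ge C(k+z)$ independent covariates, where $z>0$. With probability at least $1-2e^{-z}$, every $\theta$ in the subspace satisfies $\frac12\|\theta\|_\Sigma^2\le\frac1N\sum_i(x_i^\top\theta)^2\le2\|\theta\|_\Sigma^2$.

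**(F6) Uniform convergence** (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). For a class of VC dimension $k\ge1$ and $n$ i.i.d. examples, with probability at least $1-2e^{-z}$, all empirical errors are within $C\sqrt{(k+z)/n}$ of their expectations. Here $C$ is absolute.
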